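\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\adom}{\mathrm{adom}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\best}{\mathsf{best}}
\newcommand{\supp}{\mathsf{Supp}}
\newcommand{\false}{\mathit{false}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\poss}{\mathit{poss}}
\newcommand{\body}{\mathit{body}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Null}{\mathit{Null}}
\newcommand{\Dean}{\mathit{Dean}}
\newcommand{\Prof}{\mathit{Prof}}
\newcommand{\BCCQi}{\ensuremath{\mathrm{BCCQ}^{\neq}_1}}

\title{Querying Incomplete Data: A Dichotomy for Datalog Rewritings under Disjunctive Embedded Dependencies}
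\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over databases with marked nulls and closed-world semantics, certain answers to Boolean combinations of conjunctive queries are known to be expressible in Datalog with negation, provided the constraints are equality generating dependencies. We determine exactly which finite sets $\Sigma$ of disjunctive embedded dependencies, with positive heads, have this property. They are the sets that avoid a simple configuration which we call a fork. If $\Sigma$ has no fork, both certain and best answers can be rewritten, even when each conjunctive query in the combination contains one inequality. If $\Sigma$ has a fork, there is a one-atom Boolean query, over a relation that $\Sigma$ does not mention, whose certain answers are not definable in fixed-point logic with counting. They are also coNP-complete in data complexity under Turing reductions, and under many-one reductions once one further equality generating dependency is added. The criterion is decidable for dependencies without existential quantifiers, and undecidable in general.
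\end{abstract}

\section{Introduction}

Databases produced by integrating, exchanging or cleaning data usually contain nulls, and usually come with integrity constraints. Under the closed-world semantics, such a database stands for all the ways of filling in its nulls without breaking the constraints. A tuple is a \emph{certain answer} if the query returns it however this is done \cite{IL}. It is a \emph{best answer} if no other tuple is returned for a strictly larger set of fillings \cite{Libkin}. For first-order queries both notions have intractable data complexity \cite{AKG,Libkin}. One therefore looks for cases that admit a \emph{rewriting}: a second query which computes these answers when run directly on the incomplete database.

Our starting point is a theorem of Gheerbrant, Libkin, Rogova and Sirangelo \cite{GLRS}. They proved that certain answers to Boolean combinations of conjunctive queries (BCCQs) can be rewritten in Datalog with negation, under any set of equality generating dependencies (EGDs). This strengthened an earlier tractability result without constraints \cite{GL}. For best answers, their rewriting covers unions of conjunctive queries without constraints. Not every constraint can be expected to behave like an EGD, since consistency with dependencies is in general hard to check under the closed-world assumption \cite{Vardi}. Which constraints do?

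We answer this question for all finite sets of \emph{disjunctive embedded dependencies} \cite{DT}. These include EGDs, inclusion dependencies, tuple generating dependencies (TGDs) and denial constraints. The answer rests on the following test. Take two matches of the body of a dependency in a database that satisfies all the constraints. Merge them into one, putting nulls where they disagree, and add the resulting facts to the database. If the head of the dependency fails for the merged match, we have found a \emph{fork}. We prove three things about a finite set $\Sigma$ of such dependencies.

\begin{enumerate}
\item If $\Sigma$ has no fork, then certain answers and best answers under $\Sigma$ have rewritings in Datalog with negation, for every Boolean combination of conjunctive queries with at most one inequality each.
\item If $\Sigma$ has a fork, then certain answers to some one-atom Boolean conjunctive query, over a relation not mentioned in $\Sigma$, cannot be rewritten even in fixed-point logic with counting. This needs no complexity assumption. Their data complexity is coNP-complete under polynomial-time Turing reductions, and under many-one reductions if one EGD over another new relation is added.
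\item Having a fork is decidable when $\Sigma$ has no existential quantifiers, and undecidable in general. For TGDs the criterion takes an explicit form.
\end{enumerate}

Sets of EGDs have no forks. Thus the first item extends the theorem of \cite{GLRS} to more constraints, to more queries and to best answers, and the second shows that no further set of these dependencies can be covered. Figure~\ref{fig} compares the results.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Constraints & Queries & Answers & Datalog rewriting\\
\hline
EGDs & all BCCQs & certain & yes \cite{GLRS}\\
no fork & all of \BCCQi & certain and best & yes (Theorem~\ref{main})\\
a fork & some one-atom CQs & certain and best & no (Theorem~\ref{nofpc})\\
\hline
\end{tabular}
\caption{Rewritability under disjunctive embedded dependencies. Queries may use relations that the constraints do not mention. \BCCQi\ allows one inequality in each conjunctive query.}\label{fig}
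\end{figure}

Classifying individual sets of constraints, while quantifying over queries, is an approach that comes from ontology-mediated querying \cite{LW,HLPW}, including with closed predicates \cite{LSW}. There too, an unavoidable disjunction is turned into coNP-hardness. Those dichotomies concern description logics and guarded fragments, where invariance under disjoint unions supplies independent copies of a gadget. Our constraints need not have this property. Moreover, a valuation can identify nulls from different copies, so that the copies satisfy each other without making any choice. Overcoming this is the main step of our proof: each unintended valuation is used to enlarge the model, until it has room to keep the copies apart.

Several ingredients are borrowed. Our Datalog program is that of \cite{GLRS}, with parameters allowed in the EGDs, and we pass from inclusion of supports to best answers as they do. What is new on that side is a normal form which brings every fork-free set within reach of the program. In data exchange, treating one inequality as an EGD goes back to \cite{FKMP}, a Datalog rewriting for unions of such queries is given in \cite{ABR}, and two inequalities are known to be hard \cite{Madry}. Merging two matches is Plotkin's least general generalisation \cite{Plotkin}. The link between closure under such products and Horn conditions on equalities is familiar from constraint satisfaction \cite{BK}. Our inexpressibility argument uses the doubling of variables of \cite{CFI}, in the form given in \cite{AD}.

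Section~\ref{hard} introduces forks and proves the complexity bounds. Section~\ref{rew} gives the rewritings, shows that forks rule them out, and states the resulting classification (Theorem~\ref{main}).

\section{Preliminaries}

\subsection*{Incomplete databases and constraints}

A \emph{database} $D$ is a finite set of facts whose arguments are constants or marked nulls, both drawn from infinite sets. Its set of arguments is $\adom(D)$. It is \emph{complete} if it has no nulls. A \emph{valuation} $v$ maps the nulls of $D$ to constants; it is extended to be the identity on constants, and then to tuples and databases. When a formula is evaluated on $D$ itself, nulls are read as distinct new constants. Equivalence of formulas always refers to finite databases.

A \emph{conjunctive query} (CQ) is a formula $\exists\bar y\,\psi(\bar x,\bar y)$, where $\psi$ is a conjunction of relational atoms and equalities, possibly with constants, and each variable of $\bar y$ occurs in a relational atom. A \emph{disjunctive embedded dependency}, or just \emph{dependency}, is a sentence
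\[
\forall\bar x\,\big(\varphi(\bar x)\to\eta(\bar x)\big).
\]
Its \emph{body} $\varphi$ is a possibly empty conjunction of relational atoms in which all of $\bar x$ occur, and its \emph{head} $\eta$ is a possibly empty disjunction of CQs. Constants are allowed in both. The dependency is an \emph{EGD} if $\eta$ is an equality, and \emph{full} if $\eta$ has no quantifiers. It is a \emph{TGD} if $\eta$ is a single CQ and no equalities or constants occur. We often omit the universal quantifiers.

Throughout, $\Sigma$ is a finite set of dependencies, and a \emph{model} is a complete database satisfying $\Sigma$. We write $\dom(D)$ for $\adom(D)$ together with the constants of $\Sigma$. A \emph{match} of $\varphi$ in $D$ is an assignment $g$ of $\bar x$ such that the set of facts $g(\varphi)$ is contained in $D$. A \emph{homomorphism} from $D$ to $D'$ is a map $\dom(D)\to\dom(D')$ that preserves facts and fixes the constants of $\Sigma$; it may move other constants. It is a \emph{retraction} if $D'\subseteq D$ and it fixes $\dom(D')$. Homomorphisms preserve the truth of heads. Consequently, if $D\models\Sigma$ and $D$ retracts onto $D'$, then $D'\models\Sigma$.

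\subsection*{Query answering}

A valuation $v$ is \emph{consistent} if $v(D)\models\Sigma$. Candidate answers to a query $Q$ are tuples over $\adom(D)$ and the constants of $Q$. The \emph{support} of such a tuple is
\[
\supp_\Sigma(Q,D,\bar a)=\{v\mid v\text{ is consistent and }v(D)\models Q(v(\bar a))\}.
\]
As in \cite{GLRS}, $\cert_\Sigma(Q,D)$ consists of the candidates supported by all consistent valuations, and $\best_\Sigma(Q,D)$ of those whose support is maximal under inclusion. Queries and databases may use relation names that do not occur in $\Sigma$. Complexity always means data complexity: $\Sigma$, $Q$ and the schema are fixed.

\subsection*{Query languages}

We denote by \BCCQi\ the class of Boolean combinations of formulas $\exists\bar y\,\psi$ and $\exists\bar y\,(\psi\wedge\tau\neq\tau')$, where $\exists\bar y\,\psi$ is a CQ and $\tau,\tau'$ are variables or constants. It contains all BCCQs.

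A \emph{Datalog rewriting} is written in the target language of \cite{GLRS}: a negation-free Datalog program, followed by a first-order formula that may use the computed predicates and a test $\Null(x)$. Such a query can be evaluated in polynomial time and is expressible in fixed-point logic with counting (FPC). About FPC we need only the following. For each of its sentences there is an $\ell$ such that the sentence cannot distinguish two structures on which Duplicator wins the bijective $\ell$-pebble game \cite{Hella,AD}. In a round of that game Spoiler lifts a pair of pebbles, Duplicator offers a bijection between the structures, and Spoiler places the pair on an element and its image. Duplicator must keep the pebbled map a partial isomorphism.

\subsection*{Boolean systems}

A \emph{system} $F$ has Boolean variables $[n]=\{1,\dots,n\}$ and a set of conditions, each on one, two or three variables. Examples are 3CNF formulas and systems of linear equations modulo~2 with three variables each. A \emph{local solution} on $J\subseteq[n]$ is a map $J\to\{0,1\}$ satisfying every condition whose variables all lie in $J$.

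\begin{fact}[\cite{FV}; see also {\cite[Section 3]{AD}}]\label{xor}
For every $\ell$ there are an unsatisfiable system of linear equations modulo~2 and a nonempty family $H$ of its local solutions, each on at most $\ell$ variables, with the following properties. The family $H$ is closed under restriction, and each member defined on fewer than $\ell$ variables can be extended within $H$ to any given variable.
\end{fact}

\section{Complexity of Certain Answers under Dependencies}\label{hard}

We begin with the configuration that makes certain answers hard.

\begin{definition}[Mix, fork]
Let $h_0,\dots,h_m$ be matches of $\varphi$ in a complete database. Their \emph{mix} is the assignment $h$ with $h(x)=h_0(x)$ if all the matches agree on $x$, and otherwise $h(x)=\bot_{(h_0(x),\dots,h_m(x))}$. Nulls with different subscripts are different.

A \emph{fork} of $\Sigma$ consists of a model $M$, a dependency $\varphi\to\eta$ of $\Sigma$, and two matches $h_0,h_1$ of $\varphi$ in $M$ whose mix $h$ satisfies
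\[
M\cup h(\varphi)\not\models\eta(h(\bar x)).
\]
\end{definition}

\begin{example}\label{dean}
An EGD is never the dependency of a fork, because an equality that holds under two matches holds under their mix. The dependency $\Dean(x)\to\Prof(x)$ alone has a fork: let both relations be $\{0,1\}$ and mix the two matches. If we add the EGD saying that there is at most one dean, the two matches must coincide, and the set has no fork. This set is not equivalent to any set of EGDs, as deleting a fact can violate it.
\end{example}

For the rest of this section we fix a fork, with the notation of the definition. We may assume that $M$ uses only relation names of $\Sigma$. Let $G=h(\varphi)$ and let $N$ be the set of nulls of $G$. This set is nonempty, since $M$ is a model. Define $p_0,p_1:N\to\dom(M)$ by $p_c(\bot_{(a_0,a_1)})=a_c$. Then $p_c(G)=h_c(\varphi)\subseteq M$. The values $p_0(\bot)$ and $p_1(\bot)$ differ, and together they determine $\bot$.

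Let $s$ bound the number of relational atoms in a disjunct of $\eta$, and put $w=\max(6,s)$ and $k=2w|N|$. The hard query uses a new relation $T$ of arity $2k$:
\[
Q_T:=\exists y_1\dots y_k\ T(y_1,y_1,\dots,y_k,y_k).
\]

We would like each copy of $G$ to represent a choice between $p_0$ and $p_1$. But other valuations may be consistent too. For instance, under $R(x,y)\to R(y,x)$, two facts $R(\bot_1,\bot_2)$ and $R(\bot_3,\bot_4)$ can become each other's converse, on new constants. We therefore work over a variable extension of $M$.

\begin{definition}
A \emph{base} is a model $B\supseteq M$, over the relation names of $\Sigma$, such that every set of at most $s$ facts of $B$ has a homomorphism to $M$ that moves no element of $\dom(M)$. A \emph{placement} in $B$ is a map $q:N\to\dom(B)$ with $q(G)\subseteq B$. Placements $q_1,\dots,q_t$ are \emph{separated} if they are injective and their ranges are disjoint from each other and from $\dom(M)$.
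\end{definition}

Note that $M$ is a base, and that $p_0,p_1$ are placements in every base.

Given a system $F$ on $[n]$, a base $B$ and any placements $\bar q=(q_1,\dots,q_n)$ in $B$, we build a database $D(B,\bar q,F)$. For $i\in[n]$ and $b\in\{0,1\}$, let $G^{i,b}$ be the copy of $G$ in which each $\bot\in N$ is renamed to $\bot^{i,b}$. We say that $i$ \emph{owns} these nulls. For $J\subseteq[n]$, let $E_J$ consist of $\dom(B)$ and the nulls owned by members of $J$. Each $\alpha:J\to\{0,1\}$ defines a map $v_\alpha:E_J\to\dom(B)$, which fixes $\dom(B)$ and has
\[
v_\alpha(\bot^{i,b})=\begin{cases}p_0(\bot)&\text{if }\alpha(i)=b,\\ q_i(\bot)&\text{otherwise.}\end{cases}
\]
The database $D(B,\bar q,F)$ consists of
\begin{itemize}
\item $B$ and all the copies $G^{i,b}$;
\item every fact $T(a_1,a'_1,\dots,a_k,a'_k)$ over $E_{[n]}$ such that no local solution $\alpha$, on the set of owners of the nulls in this fact, has $v_\alpha(a_j)=v_\alpha(a'_j)$ for all $j$.
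\end{itemize}
It is computable in time polynomial in the sizes of $B$ and $F$. Having two copies for each variable gives a symmetry that we use in Section~\ref{non}.

A \emph{counterexample} for a database $D$ is a consistent valuation $v$ with $v(D)\not\models Q_T$. Thus $Q_T$ is certain on $D$ iff there is no counterexample.

\begin{lemma}\label{complete}
If $\alpha$ is a solution of $F$, then $v_\alpha$ is a counterexample for $D(B,\bar q,F)$.
\end{lemma}

\begin{proof}
The valuation $v_\alpha$ sends every copy of $G$ into the model $B$, so it is consistent. Every restriction of $\alpha$ is a local solution, so no $T$-fact is sent to a match of $Q_T$.
\end{proof}

Now let $v$ be any counterexample for $D(B,\bar q,F)$, and put
\[
B_v=B\cup\bigcup_{i,b}v(G^{i,b}).
\]
An \emph{explanation} on $J$ is a local solution $\alpha$ on $J$ such that $v(a)=v(a')$ implies $v_\alpha(a)=v_\alpha(a')$ for all $a,a'\in E_J$. Restrictions of explanations are explanations. A variable $i$ is \emph{decided} if there is a set $J\ni i$ with $|J|\le2$ such that all explanations on $J$ give $i$ the same value.

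\begin{lemma}\label{explain}
For every counterexample $v$ the following hold.
\begin{enumerate}
\item[(a)] There is an explanation on every $J$ with $|J|\le w$.
\item[(b)] $B_v$ is a base.
\item[(c)] If every variable is decided, then $F$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is trivial for empty $J$. Otherwise group the elements of $E_J$ by their value under $v$, and choose a representative in each group, taking the constant if the group contains one. Pair each null of $E_J$ with its representative. There are at most $k$ pairs, and by repetition we obtain exactly $k$. They form a tuple whose set of owners is $J$. This tuple is not in $T$, since otherwise $v$ would make $Q_T$ true. Hence some local solution $\alpha$ on $J$ is such that $v_\alpha$ identifies each null with its representative. It is an explanation.

(b) $B_v$ is a model because $v$ is consistent. Let $A\subseteq B_v$ have at most $s$ facts. Choose $J$ with $|J|\le s$ such that each fact of $A$ lies in $B$ or in some $v(G^{i,b})$ with $i\in J$. For an explanation $\alpha$ on $J$, the map $v(a)\mapsto v_\alpha(a)$, $a\in E_J$, is well defined. It fixes $\dom(B)$ and sends $A$ to at most $s$ facts of $B$. Compose it with the homomorphism that these facts have to $M$ because $B$ is a base.

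(c) For each $i$ choose a set $J_i$ that decides it, and let $\beta(i)$ be the value that the explanations on $J_i$ give to $i$. Consider a condition of $F$, and let $J$ be the union of the sets $J_i$ for its variables. As $|J|\le6$, there is an explanation $\alpha$ on $J$. It satisfies the condition. Restricting it to each $J_i$ shows that it agrees with $\beta$ on the variables of the condition. So $\beta$ solves $F$.
\end{proof}

The next lemma is the key step. An undecided variable yields a new placement, and once there are enough placements no variable can stay undecided.

\begin{lemma}\label{undecided}
Let $v$ be a counterexample for $D(B,\bar q,F)$.
\begin{enumerate}
\item[(a)] If $i$ is undecided and $q_i=p_1$, then $\bot\mapsto v(\bot^{i,0})$ is an injective placement in $B_v$ whose range is disjoint from $\dom(B)$.
\item[(b)] If $q_1,\dots,q_n$ are separated, then every variable is decided.
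\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $i$ is undecided, and that $v(a)=v(\bot^{i,0})$ for some $a\in E_{[n]}$ and $\bot\in N$. Let $J$ consist of $i$ and the owner of $a$, if it has one. There are explanations $\alpha_0,\alpha_1$ on $J$ with $\alpha_0(i)=0$ and $\alpha_1(i)=1$. They give
\begin{equation}\label{two}
v_{\alpha_0}(a)=p_0(\bot),\qquad v_{\alpha_1}(a)=q_i(\bot).
\end{equation}
Under the hypothesis of either part, these two values differ. So $a$ is not a constant.

(a) We have just seen that the range avoids $\dom(B)$. If $a=\bot_*^{i,0}$ with $\bot_*\in N$, then (\ref{two}) reads $p_0(\bot_*)=p_0(\bot)$ and $p_1(\bot_*)=p_1(\bot)$. Hence $\bot_*=\bot$, and the map is injective. It is a placement by the definition of $B_v$.

(b) Keep the supposition that $i$ is undecided, and write $a=\bot_*^{j,b}$. Since $q_i(\bot)\notin\dom(M)$, the second equation of (\ref{two}) forces $\alpha_1(j)\neq b$ and $q_j(\bot_*)=q_i(\bot)$. By separation $j=i$ and $\bot_*=\bot$, and then $b=0$. Thus $a=\bot^{i,0}$. In other words, the values $v(\bot^{i,0})$, for $\bot\in N$, are pairwise distinct, lie outside $\dom(B)$, and occur in the image of no other copy of $G$.

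Let $g$ be the match of $\varphi$ in $B_v$ obtained from $h$ by replacing each $\bot$ with $v(\bot^{i,0})$. As $B_v$ is a model, $\eta(g(\bar x))$ holds in $v(G^{i,0})\cup A$ for some set $A\subseteq B_v\setminus v(G^{i,0})$ of at most $s$ facts. By Lemma~\ref{explain}(b), $A$ has a homomorphism to $M$ that moves no element of $\dom(M)$. No value $v(\bot^{i,0})$ occurs in $A$, and all other elements of $v(G^{i,0})$ lie in $\dom(M)$. We can therefore extend this homomorphism by the identity on those other elements and by $v(\bot^{i,0})\mapsto\bot$. The result maps $v(G^{i,0})\cup A$ to $M\cup G$, and $g(\bar x)$ to $h(\bar x)$. So $M\cup G\models\eta(h(\bar x))$, contrary to the definition of a fork.
\end{proof}

\begin{proposition}\label{grow}
There is a polynomial-time algorithm, with an oracle for $\cert_\Sigma(Q_T,\cdot)$, which on every system $F$ does one of two things. Either it correctly reports that $F$ is satisfiable, or it outputs a base $B$ and placements $\bar q$ such that $D(B,\bar q,F)$ has no counterexample.
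\end{proposition}

\begin{proof}
The algorithm maintains a base $B$ with $t$ separated placements, starting from $B=M$ and $t=0$. In each round it takes $\bar q=(p_1,\dots,p_1)$ if $t<n$, and takes for $\bar q$ the separated placements if $t=n$. If the oracle says that $D(B,\bar q,F)$ has no counterexample, it outputs $B$ and $\bar q$.

Otherwise it computes a counterexample $v$. To do so it replaces the nulls by constants one at a time, asking the oracle whether a counterexample still exists. It is enough to try the constants of $\Sigma$ and of the current database, and one new constant, since all new constants are interchangeable.

If every variable is decided, which can be checked in polynomial time, then $F$ is satisfiable by Lemma~\ref{explain}(c). If not, Lemma~\ref{undecided}(b) shows that $t<n$. By Lemmas~\ref{explain}(b) and~\ref{undecided}(a), $B_v$ is then a base with $t+1$ separated placements, and the algorithm continues with it. There are at most $n+1$ rounds, and each adds at most $2n|G|$ facts to the base.
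\end{proof}

A many-one reduction cannot search for the base in this way. However, one EGD forces unintended valuations into a known shape. For a new relation $U$, let $\varepsilon_U$ be $U(y,y,z,z')\to z=z'$.

\begin{theorem}\label{conp}
Suppose that $\Sigma$ has a fork. Then deciding $\cert_\Sigma(Q_T,\cdot)$ is coNP-complete under polynomial-time Turing reductions, and deciding $\cert_{\Sigma\cup\{\varepsilon_U\}}(Q_T,\cdot)$ is coNP-complete under polynomial-time many-one reductions.
\end{theorem}

\begin{proof}
For membership, guess a counterexample, using at most one new constant for each null. The first hardness claim follows from Proposition~\ref{grow} applied to 3CNF formulas: when the algorithm outputs $B$ and $\bar q$, the formula is unsatisfiable by Lemma~\ref{complete}.

For the second claim, let $G'$ result from $G$ by renaming each $\bot_{(a_0,a_1)}$ to $\bot_{(a_1,a_0)}$. Let $S_t$ consist of $M$ and $t$ copies of $G\cup G'$, with the nulls of each copy replaced by distinct new constants of its own. Sending the representative of $\bot_{(a_0,a_1)}$ in the last copy to $a_0$ retracts $S_{t+1}$ onto $S_t$. Hence the numbers $t$ with $S_t\models\Sigma$ form an initial segment containing $0$, and each such $S_t$ is a base with $t$ separated placements.

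If every $S_t$ is a model, we map $F$ to $D(S_n,\bar q,F)$ with $\bar q$ separated, and leave $U$ empty. By Lemmas~\ref{complete}, \ref{explain}(c) and~\ref{undecided}(b), there is a counterexample iff $F$ is satisfiable.

Otherwise let $B=S_t$ for the largest $t$ with $S_t\models\Sigma$. This base does not depend on $F$. We map $F$ to $D(B,(p_1,\dots,p_1),F)$ together with all facts $U(a,a',d,d')$ over $E_{[n]}$ such that
\[
v_\alpha(a)=v_\alpha(a')\ \text{ implies }\ v_\alpha(d)=v_\alpha(d')\quad\text{for all }\alpha:[n]\to\{0,1\}.
\]
This condition involves at most four variables, so the map is computable in polynomial time. If $\alpha$ solves $F$, the counterexample $v_\alpha$ also respects $\varepsilon_U$.

Conversely, let $v$ be a counterexample that respects $\varepsilon_U$. Call $i$ \emph{grounded} if $v$ sends some null owned by $i$ into $\dom(B)$. The EGD gives the following.
\begin{quote}
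$(\dagger)$ If $v(a)=v(a')$, and the equation $v_\alpha(a)=v_\alpha(a')$ implies $\alpha(i)=c$, then $v$ sends every null owned by $i$ to the value it has when $\alpha(i)=c$.
\end{quote}
The value under $v_\alpha$ of a null owned by $i$ is an injective function of $\alpha(i)$. So if $i$ is grounded, then $\{i\}$ decides it, and by $(\dagger)$ both of its copies of $G$ are sent into $M$.

Suppose now that $i$ is not grounded, and that $v(a)=v(a')$, where $i$ owns $a$ and $j$ owns $a'$. By $(\dagger)$, the equation $v_\alpha(a)=v_\alpha(a')$ has solutions with either value of $\alpha(i)$. By injectivity it is equivalent to $\alpha(j)=\alpha(i)\oplus c$ for some bit $c$.
\begin{itemize}
\item If $j=i$, the equation holds for all $\alpha$. Conversely, $\varepsilon_U$ makes $v$ identify any two nulls that all the maps $v_\alpha$ identify. Among distinct nulls owned by $i$, these are the pairs $\bot^{i,0}_{(a_0,a_1)}$, $\bot^{i,1}_{(a_1,a_0)}$. Hence $v(G^{i,0}\cup G^{i,1})$ is a copy of $G\cup G'$ with its nulls replaced by distinct constants outside $\dom(B)$.
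\item If $j\neq i$, then $\varepsilon_U$ gives $v(\bot^{j,b\oplus c})=v(\bot^{i,b})$ for all $\bot$ and $b$. So $i$ and $j$ produce the same copy.
\end{itemize}
The copies produced by ungrounded variables are therefore equal, or disjoint outside $\dom(M)$. If there were any, $B_v$ would be isomorphic to some $S_{t'}$ with $t'>t$, which is not a model. So all variables are grounded, hence decided, and $F$ is satisfiable by Lemma~\ref{explain}(c).
\end{proof}

\section{Query Rewritings for Fork-Free Dependencies}\label{rew}

We now show that forks are the only obstacle to rewriting.

\subsection{A normal form for constraints: EGDs with parameters}

\begin{definition}[Anchored formula]
A formula $\theta(\bar x)$ is \emph{anchored} if it is a finite disjunction of formulas
\begin{equation}\label{anch}
\exists\bar z\,\Big(\psi(\bar x,\bar z)\wedge\bigwedge_j\forall\bar u_j\,\big(\psi_j(\bar x,\bar z,\bar u_j)\to e_j\big)\Big).
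\end{equation}
Here $\psi$ and the $\psi_j$ are conjunctions of relational atoms and equalities. Each $e_j$ is either $\false$ or an equality between constants or variables of $\bar x\bar z\bar u_j$. Each variable of $\bar z$ occurs in a relational atom of $\psi$, and each variable of $\bar u_j$ in one of $\psi_j$.
\end{definition}

\begin{example}
The fork-free set of Example~\ref{dean} is equivalent to
\[
\forall u\,(\Dean(u)\to\false)\ \vee\ \exists z\,\big(\Prof(z)\wedge\forall u\,(\Dean(u)\to u=z)\big).
\]
The dependency $R(x,y)\wedge R(x,y')\wedge R(u,z)\wedge R(u',z)\to y=y'\vee u=u'$ says that at least one column of $R$ is a key. It is equivalent to a disjunction of two EGDs, which is anchored.
\end{example}

\begin{lemma}\label{closure}
Up to equivalence, anchored formulas are closed under $\wedge$ and $\vee$, and include every query in \BCCQi\ and its negation.
\end{lemma}

\begin{proof}
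Closure follows by distributivity and renaming of variables. CQs with inequalities are anchored, since $\tau\neq\tau'$ can be written $\tau=\tau'\to\false$. The negations of $\exists\bar y\,\psi$ and $\exists\bar y\,(\psi\wedge\tau\neq\tau')$ are $\forall\bar y\,(\psi\to\false)$ and $\forall\bar y\,(\psi\to\tau=\tau')$, which are anchored too.
\end{proof}

To put constraints in this form, we first pass from two matches to any number of them.

\begin{lemma}\label{many}
Suppose that $\Sigma$ has no fork. Let $M$ be a model, $\varphi$ the body of a dependency of $\Sigma$, and $h$ the mix of matches $h_0,\dots,h_m$ of $\varphi$ in $M$. Then $M\cup h(\varphi)\models\Sigma$.
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Let $m=1$, and let $g$ be a match in $M\cup h(\varphi)$ of the body of some $\varphi'\to\eta'$ in $\Sigma$. The two maps $\bot_{(a_0,a_1)}\mapsto a_c$, for $c=0,1$, retract $M\cup h(\varphi)$ onto $M$. Composing $g$ with them gives two matches of $\varphi'$ in $M$, whose mix is $g$. As there is no fork, $\eta'$ holds under $g$ in $M\cup g(\varphi')$, which is contained in $M\cup h(\varphi)$.

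For $m>1$, let $g$ be the mix of $h_0,\dots,h_{m-1}$, and read its nulls as new constants. By induction $M'=M\cup g(\varphi)$ is a model. Up to the names of nulls, the mix of $g$ and $h_m$ is $h$. So $M'\cup h(\varphi)\models\Sigma$ by the case of two matches. The new constants do not occur in $h(\varphi)$. Hence sending each $g(x)$ to $h_0(x)$, and fixing everything else, retracts this database onto $M\cup h(\varphi)$.
\end{proof}

\begin{proposition}\label{normal}
If $\Sigma$ has no fork, it is equivalent to an anchored sentence.
\end{proposition}

\begin{proof}
For each model $M$ and each dependency $\delta=\forall\bar x\,(\varphi\to\eta)$ of $\Sigma$, we construct an anchored sentence $\chi_{M,\delta}$ that holds in $M$ and implies $\delta$. It will use only the symbols of $\Sigma$, and its size will be bounded in terms of $\Sigma$. Up to renaming of variables there are finitely many such sentences. So $\Sigma$ is equivalent to $\bigvee_M\bigwedge_\delta\chi_{M,\delta}$, the disjunction is finite, and Lemma~\ref{closure} applies.

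If $\varphi$ has no match in $M$, take $\forall\bar x\,(\varphi\to\false)$. Otherwise let $h$ be the mix of all its matches $h_0,\dots,h_m$. By Lemma~\ref{many}, some disjunct of $\eta(h(\bar x))$ holds in $M\cup h(\varphi)$. Let $A\subseteq M$ consist of $h_0(\varphi)$ and the facts of $M$ used by one witness of this disjunct. Then $|A|$ is at most the number of atoms of $\delta$, and
\[
A\cup h(\varphi)\models\eta(h(\bar x)).
\]
For $a\in\dom(A)$, let $z_a$ be $a$ itself if it is a constant of $\Sigma$, and a new variable otherwise. Let $\psi_A(\bar z)$ be the conjunction of the facts of $A$, with each $a$ replaced by $z_a$. Let $\mathcal E$ contain the equality $x=x'$ whenever $h(x)=h(x')$, and $x=z_a$ whenever $h(x)$ is the constant $a$. In the latter case $a=h_0(x)$, so $z_a$ is defined. Put
\[
\chi_{M,\delta}:=\exists\bar z\,\Big(\psi_A(\bar z)\wedge\bigwedge_{e\in\mathcal E}\forall\bar x\,(\varphi(\bar x)\to e)\Big).
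\]
By the definition of a mix, this holds in $M$ with $z_a=a$.

Suppose that it holds in a database $D$ with $z_a=d_a$, and let $g$ be a match of $\varphi$ in $D$. The equalities of $\mathcal E$ ensure that $a\mapsto d_a$ and $h(x)\mapsto g(x)$ together define a map. It is a homomorphism from $A\cup h(\varphi)$ to $D$. Hence $D\models\eta(g(\bar x))$, and so $D\models\delta$.
\end{proof}

\subsection{Datalog Rewriting for Certain and Best Answers}

Once the witnesses $\bar z$ in (\ref{anch}) are chosen, there is a least set of identifications that a valuation must make. We compute it by adapting the program of \cite{GLRS}. Below, $\Dom$ is the Datalog-definable set consisting of $\adom(D)$ and the constants of the formulas under consideration.

\begin{proposition}\label{possible}
For every anchored $\theta(\bar x)$ there is a Datalog rewriting $\poss_\theta(\bar x)$ such that, for every database $D$ and tuple $\bar a$ over $\Dom$,
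\[
D\models\poss_\theta(\bar a)\quad\text{iff}\quad v(D)\models\theta(v(\bar a))\text{ for some valuation }v.
\]
\end{proposition}

\begin{proof}
Disjuncts can be treated separately, so let $\theta$ be (\ref{anch}). By adding quantified variables and equalities, we may assume that $\psi=\rho(\bar z)\wedge\gamma$ and $\psi_j=\rho_j(\bar u_j)\wedge\gamma_j$. Here $\gamma$ and $\gamma_j$ are conjunctions of equalities. The formulas $\rho$ and $\rho_j$ are conjunctions of relational atoms whose arguments are the displayed variables, each occurring exactly once. Their matches in $v(D)$ are then exactly the images under $v$ of their matches in $D$, because each atom can be lifted separately.

Write $\bar p$ for $\bar x\bar z$, and abbreviate
\[
\body_j(\bar p,\bar u_j):=\rho_j(\bar u_j)\wedge\bigwedge_{(\tau=\tau')\in\gamma_j}\eq(\bar p,\tau,\tau').
\]
With $\Dom(\bar p)$ read componentwise, the program is
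\begin{align*}
\eq(\bar p,y,y)&\leftarrow\Dom(\bar p),\ \Dom(y)\\
\eq(\bar p,y,y')&\leftarrow\eq(\bar p,y',y)\\
\eq(\bar p,y,y'')&\leftarrow\eq(\bar p,y,y'),\ \eq(\bar p,y',y'')\\
\eq(\bar p,\tau,\tau')&\leftarrow\Dom(\bar p)&&\text{for each }(\tau=\tau')\in\gamma\\
\eq(\bar p,\tau,\tau')&\leftarrow\Dom(\bar p),\ \body_j(\bar p,\bar u_j)&&\text{if }e_j\text{ is }\tau=\tau',
\end{align*}
and the final formula is
\begin{align*}
\poss_\theta(\bar x):=\exists\bar z\,\Big(&\rho(\bar z)\wedge\bigwedge_{j:\ e_j=\false}\neg\exists\bar u_j\,\body_j(\bar p,\bar u_j)\\
&\wedge\forall yy'\,\big(\eq(\bar p,y,y')\wedge\neg\Null(y)\wedge\neg\Null(y')\to y=y'\big)\Big).
\end{align*}
Given values $\bar a\bar c$ for $\bar p$, let $\approx$ denote the equivalence relation $\eq(\bar a\bar c,\cdot,\cdot)$ on $\Dom$.

Suppose that $v(D)\models\theta(v(\bar a))$. The witnesses for $\bar z$ have the form $v(\bar c)$ with $D\models\rho(\bar c)$. By induction on derivations, $d\approx d'$ implies $v(d)=v(d')$. This is clear for the first four rules. For the last, suppose that $\body_j(\bar a\bar c,\bar d)$ holds by earlier derivations. Then $v(D)\models\psi_j(v(\bar a\bar c\bar d))$ by induction, so $v$ identifies the two sides of $e_j$. It follows that distinct constants are never equivalent. It also follows that $\body_j(\bar a\bar c,\bar d)$ never holds when $e_j$ is $\false$. Thus $D\models\poss_\theta(\bar a)$.

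Conversely, let $\bar c$ witness $\poss_\theta(\bar a)$. Each class of $\approx$ contains at most one constant. Let $v$ send the nulls of a class to that constant, or to a new constant reserved for the class if it has none. Then $v(d)=v(d')$ iff $d\approx d'$. By the fourth rule, $v(D)\models\psi(v(\bar a\bar c))$. Any tuple satisfying $\psi_j$ in $v(D)$ with these parameters has the form $v(\bar d)$ with $D\models\rho_j(\bar d)$, and then $\body_j(\bar a\bar c,\bar d)$ holds. So $e_j$ is an equality, and by the last rule $v$ identifies its two sides. Thus $v(D)\models\theta(v(\bar a))$.
\end{proof}

\begin{theorem}[Datalog rewriting]\label{datalog}
Let $\Sigma$ be equivalent to an anchored sentence, and let $Q$ be in \BCCQi. Then $\cert_\Sigma(Q,\cdot)$ and $\best_\Sigma(Q,\cdot)$ have Datalog rewritings.
\end{theorem}

\begin{proof}
By Lemma~\ref{closure}, there are anchored formulas
\[
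\theta(\bar x)\equiv\Sigma\wedge\neg Q(\bar x),\qquad\theta'(\bar x,\bar x')\equiv\Sigma\wedge Q(\bar x)\wedge\neg Q(\bar x').
\]
Let $\bar x$ and $\bar x'$ range over candidate answers, which is a first-order restriction. By Proposition~\ref{possible}, certain answers are defined by $\neg\poss_\theta(\bar x)$. Likewise $\neg\poss_{\theta'}(\bar x,\bar x')$ says that the support of $\bar x$ is contained in that of $\bar x'$. So best answers are defined by
\[
\forall\bar x'\,\big(\neg\poss_{\theta'}(\bar x,\bar x')\to\neg\poss_{\theta'}(\bar x',\bar x)\big).\qedhere
\]
\end{proof}

\subsection{Non-rewritability in Fixed-Point Logic}\label{non}

Theorem~\ref{conp} excludes rewritings in the presence of a fork only if $\mathrm P\neq\mathrm{NP}$. The symmetry of our construction lets us drop this assumption.

\begin{theorem}\label{nofpc}
Suppose that $\Sigma$ has a fork. Then $\cert_\Sigma(Q_T,\cdot)$ is not definable in FPC, even with constants and the test $\Null$. The same holds for the best answers to some unary CQ with one atom, over a relation not mentioned in $\Sigma$.
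\end{theorem}

\begin{proof}
Fix $\ell$, and take $F$ and $H$ from Fact~\ref{xor}. Let $F_0$ be $F$ with every right-hand side replaced by $0$. Since $F$ is unsatisfiable, Proposition~\ref{grow} provides $B$ and $\bar q$ such that $Q_T$ is certain on $D=D(B,\bar q,F)$. Since $F_0$ is satisfiable, Lemma~\ref{complete} shows that $Q_T$ is not certain on $D_0=D(B,\bar q,F_0)$. Both databases have domain $E_{[n]}$. It suffices to show that Duplicator wins the bijective $\ell$-pebble game on them, using bijections that fix all constants.

For $f\in H$ with domain $J$, let $\pi_f$ be the permutation of $E_J$ that fixes $\dom(B)$ and sends $\bot^{i,b}$ to $\bot^{i,b\oplus f(i)}$. We claim that it is a partial isomorphism from $D$ to $D_0$. On the relations of $\Sigma$ it only exchanges $G^{i,0}$ with $G^{i,1}$ for some $i$. For $T$, consider a tuple over $E_J$ whose set of owners is $J'$. As $f$ is a local solution of $F$, the map $\alpha\mapsto\alpha\oplus f$ is a bijection from the local solutions of $F$ on $J'$ to those of $F_0$ on $J'$. Moreover
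\[
v_{\alpha\oplus f}(\pi_f(a))=v_\alpha(a)\qquad\text{for all }a\in E_{J'}.
\]
So the tuple belongs to $T$ in $D$ iff its image belongs to $T$ in $D_0$. This proves the claim.

Duplicator maintains an $f\in H$, defined on the owners of the pebbled nulls, such that the pebbled map agrees with $\pi_f$. When Spoiler lifts a pair, she restricts $f$ to the remaining owners, of which there are fewer than $\ell$. For each $i$ she chooses an extension $f_i\in H$ of $f$ to $i$. She offers the bijection that fixes $\dom(B)$ and acts as $\pi_{f_i}$ on the nulls owned by $i$. Wherever Spoiler plays, the invariant is preserved.

For best answers, let $Q'(x)=\exists\bar y\,T'(x,y_1,y_1,\dots,y_k,y_k)$, and choose distinct $c_0,c_1\in\dom(M)$. In both databases replace each fact $T(\bar a)$ with $T'(c_0,\bar a)$, and add $T'(c_1,\dots,c_1)$. Every consistent valuation supports $c_1$. So $c_0$ is a best answer iff every consistent valuation supports it, that is, iff $Q_T$ was certain. Duplicator's strategy still wins.
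\end{proof}

\subsection{Classification of Dependencies}

We can now state the main result.

\begin{theorem}[Dichotomy]\label{main}
Let $\Sigma$ be a finite set of disjunctive embedded dependencies. The following are equivalent, where queries may use relation names outside $\Sigma$.
\begin{enumerate}
\item $\Sigma$ has no fork.
\item $\Sigma$ is equivalent to an anchored sentence.
\item Certain and best answers under $\Sigma$ have Datalog rewritings for every query in \BCCQi.
\item Certain answers under $\Sigma$ are definable in FPC for every one-atom Boolean CQ.
\end{enumerate}
If these conditions hold, certain and best answers to every query in \BCCQi\ are computable in polynomial time. If they fail, certain answers to some one-atom Boolean CQ are coNP-complete under polynomial-time Turing reductions.
\end{theorem}

\begin{proof}
Proposition~\ref{normal} gives $1\Rightarrow2$, and Theorem~\ref{datalog} gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate, and Theorem~\ref{nofpc} gives $4\Rightarrow1$. The complexity bounds follow from condition~3 and Theorem~\ref{conp}.
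\end{proof}

The theorem also limits the queries that can be rewritten, because part of a query can be moved into the constraints.

\begin{corollary}
Let the Boolean query $Q$ be the negation of the conjunction of a finite set $\Delta$ of dependencies. Then $\cert_\Sigma(Q\vee Q',\cdot)$ has a Datalog rewriting for every Boolean CQ $Q'$ iff $\Sigma\cup\Delta$ has no fork. In particular, Theorem~\ref{datalog} fails if two inequalities are allowed in a CQ, even for $\Sigma=\emptyset$.
\end{corollary}

\begin{proof}
We have $\cert_\Sigma(Q\vee Q',D)=\cert_{\Sigma\cup\Delta}(Q',D)$, so Theorem~\ref{main} applies. The negation of $R(x,y,z,u)\to x=y\vee z=u$ is a CQ with two inequalities. This dependency has a fork in the model $\{R(0,0,0,1),R(0,1,0,0)\}$.
\end{proof}

Finally we consider how to recognise forks.

\begin{proposition}
\leavevmode
\begin{enumerate}
\item[(a)] Having a fork is decidable for finite sets of full dependencies, and undecidable for arbitrary finite sets of dependencies.
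\item[(b)] A finite set of TGDs has no fork iff each member is equivalent to a TGD whose head contains no universally quantified variable.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Given a fork of a set of full dependencies, keep only the facts of $M$ whose arguments are all constants of $\Sigma$ or values of $h_0$ or $h_1$. The result is still a model, it contains both matches, and the head still fails for their mix. So it suffices to examine finitely many databases.

For undecidability we reduce from finite implication of TGDs, which is undecidable \cite{BV}. Given a set $\Sigma_0$ of TGDs and a TGD $\varphi(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y)$, add to $\Sigma_0$ the dependencies
\[
\exists\bar x\,(\varphi(\bar x)\wedge P(\bar x)),\qquad P(\bar x)\wedge\psi(\bar x,\bar y)\to\false,\qquad\Dean(x)\to\Prof(x),
\]
where $P$, $\Dean$ and $\Prof$ are new. The resulting set has a model iff the finite implication fails. If it has no model, it has no fork. If it has one, interpreting $\Dean$ and $\Prof$ as in Example~\ref{dean} gives a fork.

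(b) A head without universally quantified variables holds in a model as soon as the body has a match there. So such TGDs give no forks. By Theorem~\ref{main}, having a fork is invariant under equivalence, and this proves one direction.

Conversely, suppose that there is no fork, and let $M$ contain all facts over $\{0,1\}$. This is a model. For a member $\varphi\to\exists\bar y\,\psi$, the mix $h$ of all matches of $\varphi$ sends the variables to pairwise distinct nulls. By Lemma~\ref{many}, the head has a witness in the disjoint union $M\cup h(\varphi)$. Let $\psi_1$ consist of the atoms that this witness sends into $h(\varphi)$, and $\psi_2$ of the others. They share no variables, and no universally quantified variable occurs in $\psi_2$. Since $h$ is injective, $\varphi$ implies $\psi_1$ with its variables from $\bar y$ quantified existentially. Deleting $\psi_1$ from the head therefore gives an equivalent TGD.
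\end{proof}

\section{Future work}

Our hardness proof for $\Sigma$ alone uses an oracle to enlarge the base. We do not know whether a many-one reduction always exists without the extra EGD of Theorem~\ref{conp}. The hard query also uses a relation outside $\Sigma$, whose arity depends on $\Sigma$. A classification in which queries are confined to the relations of $\Sigma$ would need a different criterion. For example, the dependency saying that a unary relation has at most two elements has a fork, yet certain answers to first-order queries over that relation alone are easy to compute.

Both halves of the dichotomy rely on heads being preserved by homomorphisms. It is open what happens when heads may contain inequalities or negated atoms under existential quantifiers.

Finally, Proposition~\ref{normal} shows that an anchored form exists, but the form it produces can be large, and the proof does not say how to select its disjuncts for arbitrary $\Sigma$. Finding small anchored forms for common classes of constraints would be a first step towards running these rewritings in recursive SQL.

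\begin{thebibliography}{99}

\bibitem{AKG} S.~Abiteboul, P.~Kanellakis and G.~Grahne. On the representation and querying of sets of possible worlds. \emph{Theoretical Computer Science} 78(1), 1991.

\bibitem{ABR} M.~Arenas, P.~Barcel\'o and J.~Reutter. Query languages for data exchange: beyond unions of conjunctive queries. \emph{Theory of Computing Systems} 49(2), 2011.

\bibitem{AD} A.~Atserias and A.~Dawar. Definable inapproximability: new challenges for Duplicator. \emph{Journal of Logic and Computation} 29(8), 2019. arXiv:1806.11307.

\bibitem{BV} C.~Beeri and M.~Y.~Vardi. The implication problem for data dependencies. In \emph{ICALP}, 1981.

\bibitem{BK} M.~Bodirsky and J.~K\'ara. The complexity of equality constraint languages. \emph{Theory of Computing Systems} 43(2), 2008.

\bibitem{CFI} J.-Y.~Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12(4), 1992.

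\bibitem{DT} A.~Deutsch and V.~Tannen. Optimization properties for classes of conjunctive regular path queries. In \emph{DBPL}, 2001.

\bibitem{FKMP} R.~Fagin, P.~Kolaitis, R.~Miller and L.~Popa. Data exchange: semantics and query answering. \emph{Theoretical Computer Science} 336(1), 2005.

\bibitem{FV} T.~Feder and M.~Y.~Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM Journal on Computing} 28(1), 1998.

\bibitem{GL} A.~Gheerbrant and L.~Libkin. Certain answers over incomplete XML documents: extending tractability boundary. \emph{Theory of Computing Systems} 57(4), 2015.

\bibitem{GLRS} A.~Gheerbrant, L.~Libkin, A.~Rogova and C.~Sirangelo. Querying incomplete data: complexity and tractability via Datalog and first-order rewritings. arXiv:2310.12694, 2023.

\bibitem{Hella} L.~Hella. Logical hierarchies in PTIME. \emph{Information and Computation} 129(1), 1996.

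\bibitem{HLPW} A.~Hernich, C.~Lutz, F.~Papacchini and F.~Wolter. Dichotomies in ontology-mediated querying with the guarded fragment. In \emph{PODS}, 2017. arXiv:1804.06894.

\bibitem{IL} T.~Imieli\'nski and W.~Lipski. Incomplete information in relational databases. \emph{Journal of the ACM} 31(4), 1984.

\bibitem{Libkin} L.~Libkin. Certain answers meet zero-one laws. In \emph{PODS}, 2018.

\bibitem{LSW} C.~Lutz, \.I.~Seylan and F.~Wolter. The data complexity of ontology-mediated queries with closed predicates. \emph{Logical Methods in Computer Science} 15(3), 2019. arXiv:1809.00134.

\bibitem{LW} C.~Lutz and F.~Wolter. Non-uniform data complexity of query answering in description logics. In \emph{KR}, 2012.

\bibitem{Madry} A.~M\k{a}dry. Data exchange: on the complexity of answering queries with inequalities. \emph{Information Processing Letters} 94(6), 2005.

\bibitem{Plotkin} G.~Plotkin. A note on inductive generalization. \emph{Machine Intelligence} 5, 1970.

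\bibitem{Vardi} M.~Y.~Vardi. On the integrity of databases with incomplete information. In \emph{PODS}, 1986.

\end{thebibliography}
\end{document}
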